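# Generic Identification and Sieve Estimation of Latent Classes in k-out-of-n Systems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper studies k-out-of-n systems with dependent component lifetimes. The lifetimes are independent given an unobserved class that takes $L$ values, and their $Ln$ conditional distributions are nonparametric. Only autopsy data are observed, with no covariates. These data supply $M=\binom{n}{k-1}$ sub-distribution functions.

If $Ln>M$, a generic smooth model is not identified. If $Ln<M$ and $M\ge 8n^4$, a generic smooth model is globally identified among all continuous models with at most $L$ classes. Without the size restriction, the same conclusion holds when $L<M/n-n+2$, and also when $k\in\{3,n-1\}$ and $L<n/6$. In particular, for $n\ge13$, two classes are generically identified exactly when $3\le k\le n-1$. In the identified cases the inverse problem is well posed at generic models, and a Bernstein sieve estimator recovers them, and their number of classes, consistently.

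**Keywords:** k-out-of-n systems, dependent competing risks, finite mixtures, unobserved heterogeneity, sieve estimation

## 1 Introduction

A k-out-of-n system fails at the moment when fewer than $k$ of its $n$ components still work. An autopsy records that moment and the set of failed components. The case $k=n$ is the competing risks model. The case $k=2$ is an ascending auction in which the price and the winner are observed. For general $k$, the same data arise in a uniform-price auction of $k-1$ units.

Komarova (2017) shows that, for every $2\le k\le n$, the distributions of independent lifetimes can be estimated consistently from such data under weak conditions. Independence is the demanding assumption. Components share an environment, and bidders share information about the object for sale. For $k=n$ the assumption can be neither tested nor dropped (Tsiatis (1975)), and the usual remedy is to bring in covariates.

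This paper shows that for intermediate $k$ the autopsy data themselves can identify dependence. The joint distribution is modeled as a mixture of $L$ product distributions, with no restriction linking one class to another. There are $Ln$ unknown functions and $M=\binom n{k-1}$ observed ones.

The main result is that, when $M\ge8n^4$, comparing these two numbers settles the identification question, except at equality. If $Ln<M$, a generic smooth model is the only continuous model with at most $L$ classes that fits the data. If $Ln>M$, it belongs to a continuum of observationally equivalent models. For all $4\le k\le n-2$ the threshold is located to within $n$ classes, and for $k\in\{3,n-1\}$ to within a factor of about three. The number of identifiable classes can thus grow exponentially in $n$, although each observation contains a single failure time.

The argument starts from a geometric fact. At each time, the vector of observed densities lies in a sum of $L$ tangent spaces to a variety parametrized by squarefree monomials. The equations at a single time contain about $2Ln$ unknowns, since both distribution functions and densities enter. To reach $Ln<M$ one must use the fact that the densities are derivatives. This forces a competing model to reproduce the whole sum of tangent spaces. The classes are then separated by rescaling the odds of failure in one class at a time.

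Section 2 states the identification results. Section 3 treats well-posedness and estimation. Section 4 gives numerical illustrations and describes the limits of the results. Section 5 contains the proofs.

**Related literature**

Identification from autopsy data with independent lifetimes is studied by Meilijson (1981), Nowik (1990), Antoine, Doss and Hollander (1993) and Komarova (2013). Cherapanamjeri et al. (2022) give finite-sample guarantees for single-unit auctions, also under independence. Heckman and Honoré (1989) and Abbring and Van den Berg (2003) identify dependent competing risks by means of covariates.

Allman, Matias and Rhodes (2009) identify nonparametric mixtures of products when all coordinates are observed. In auctions, discrete nonseparable heterogeneity is identified from three bids by Hu, McAdams and Shum (2013) and from five order statistics by Mbakop (2017). Luo and Xiao (2023) need three consecutive order statistics, or two and an instrument. The present results use one order statistic and the identities of the winners. In exchange, they require several units and asymmetric bidders, and they are generic.

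Several tools are borrowed. The variety that appears here is that of the hypersimplex, whose secant varieties are studied by Alexandr, Kileel and Sturmfels (2023). Condition (R) in the Appendix is a form of the tangential criterion of Chiantini and Ottaviani (2012). Lemma 5.1 adapts the stationarity argument of Ådlandsvik (1988) and Taveira Blomenhofer and Casarotti (2023); see also Casarotti and Mella (2023). Lemma 5.2 uses a splitting of the kind found in Abo, Ottaviani and Peterson (2009). Differential algebra is used for the identifiability of finitely many parameters by Ljung and Glad (1994).

## 2 Identifiability

Let $2\le k\le n$ and $r=n-k+1$. A system belongs to class $c\in\{1,\dots,L\}$ with probability $\pi_c$. Given its class, the lifetimes $X_1,\dots,X_n$ are independent with continuous distribution functions $F_{c1},\dots,F_{cn}$. Denote by $\Theta_L$ the set of all such models $\theta=(\pi,F)$. Zero weights and arbitrary supports are allowed, so $\Theta_L$ includes the models with fewer classes.

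The lifetime $Z$ of the system is the $r$-th smallest $X_i$. The diagnostic set $\{i:X_i\le Z\}$ belongs to the collection $\mathcal A$ of $r$-element subsets of $\{1,\dots,n\}$, which has $M$ members. The probability that $Z\le t$ and the diagnostic set is $A$ equals

$$B(\theta)_A(t)=\sum_{c=1}^L\pi_c\int_{-\infty}^t\prod_{j\notin A}(1-F_{cj})\;d\prod_{i\in A}F_{ci}.\tag{IDE}$$

Equivalently, $dB(\theta)=J(\pi,F)\,dF$, where $J$ is the $M\times Ln$ matrix with entries

$$J_{A,ci}=\pi_c\,1(i\in A)\prod_{j\in A\setminus\{i\}}F_{cj}\prod_{j\notin A}(1-F_{cj}).$$

Since $J$ is polynomial and $F$ is monotone, for $s>t$ we have

$$\big|B(\theta)(s)-B(\theta)(t)-J(\pi,F(t))\,(F(s)-F(t))\big|\le C\,|F(s)-F(t)|^2,\tag{2.1}$$

where $C$ depends only on $n,k,L$. In particular $B(\theta)'=J(\pi,F)F'$ wherever $F$ is differentiable.

Call $\theta$ *identified* if every $\tilde\theta\in\Theta_L$ with $B(\tilde\theta)=B(\theta)$ is obtained from $\theta$ by relabeling the classes.

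Let $\mathcal S_L\subset\Theta_L$ consist of the models with positive weights in which each $F_{ci}$ belongs to $C^\infty[0,1]$, with $F_{ci}(0)=0$, $F_{ci}(1)=1$ and $F_{ci}'>0$ on $[0,1]$. It carries the $C^\infty$ topology. Consider three conditions:

$$M\ge 8n^4\quad\text{and}\quad Ln<M;\tag{C1}$$

$$4\le k\le n-2\quad\text{and}\quad (L+n-2)\,n<M;\tag{C2}$$

$$k\in\{3,n-1\}\quad\text{and}\quad 6L<n.\tag{C3}$$

**Theorem 2.1.**

*(a) If one of (C1)–(C3) holds, every model in an open dense subset of $\mathcal S_L$ is identified.*

*(b) If $Ln>M$, every model in an open dense subset of $\mathcal S_L$ fails to be identified. Each of its neighborhoods contains a continuum of models with the same weights and the same autopsy distribution.*

In part (a) the competing models need not be smooth, generic, or close to the true one.

**Corollary 2.2.** *Let $n\ge13$. The identified models contain an open dense subset of $\mathcal S_2$ if and only if $3\le k\le n-1$.*

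Indeed, $M=n$ when $k\in\{2,n\}$, condition (C3) holds when $k\in\{3,n-1\}$, and otherwise $M\ge\binom n3>n^2$.

Theorem 2.1(a) comes from a more precise statement. Put $m=L(n+1)+1$. Let $\Delta$ be a polynomial in $\pi_1,\dots,\pi_{L-1}$ and in variables representing $F,F',\dots,F^{(m)}$. Call $\theta\in\Theta_L$ *$\Delta$-regular* if its weights are positive, its distributions are concentrated on an open interval $I$ (possibly unbounded), $F$ is of class $C^m$ on $I$, and

$$\Delta\big(\pi,F(t),\dots,F^{(m)}(t)\big)\ne0\quad\text{for all $t$ in a dense subset of }I.$$

**Proposition 2.3.** *Under one of (C1)–(C3) there is a nonzero polynomial $\Delta$, depending only on $n,k,L$, with the following property. Let $(\pi,F)$ be $\Delta$-regular. Suppose that $\tilde\pi\in\mathbb R^L$ and nondecreasing functions $\tilde F_{ci}:\mathbb R\to[0,1]$ satisfy*

$$J(\tilde\pi,\tilde F)\tilde F'=J(\pi,F)F'\quad\text{a.e. on }I.\tag{2.2}$$

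*Then $(\tilde\pi,\tilde F)$ is a relabeling of $(\pi,F)$.*

From now on, "regular" refers to this polynomial.

**Proposition 2.4.** *Assume one of (C1)–(C3). The regular models contain an open dense subset of $\mathcal S_L$. For each $\nu\ge m+2$, they also contain Lebesgue-almost every model in $\mathcal S_L$ whose distribution functions are polynomials of degree at most $\nu$.*

By (2.1), the equality $B(\tilde\theta)=B(\theta)$ implies (2.2). Theorem 2.1(a) therefore follows from the two propositions. They and Theorem 2.1(b) are proved in the Appendix.

## 3 Sieve estimation

### 3.1 Operator B

Measure the distance between two models by

$$d(\theta,\tilde\theta)=\min_\sigma\max_{c,i}\Big(|\pi_c-\tilde\pi_{\sigma(c)}|+\sup_t|F_{ci}(t)-\tilde F_{\sigma(c)i}(t)|\Big),$$

where $\sigma$ ranges over permutations of the classes. For one class, Komarova (2017) obtains continuity of $B^{-1}$ on sets of models whose densities have a common integrable bound. At regular models no such bound is needed.

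**Proposition 3.1.** *Assume one of (C1)–(C3) and let $\theta$ be regular. If $\theta_q\in\Theta_L$ and $B(\theta_q)\to B(\theta)$ pointwise, then $d(\theta_q,\theta)\to0$.*

### 3.2 Estimator

Let $(z_j,a_j)$, $j=1,\dots,N$, be independent autopsies from a model $\theta^*$. Define

$$\widehat Q_N(\theta)=\max_{A\in\mathcal A}\sup_t\Big|\frac1N\sum_{j=1}^N1(z_j\le t,\ a_j=A)-B(\theta)_A(t)\Big|.$$

Let $\Sigma_{l,\nu}$ be the set of models with $l$ classes whose distribution functions on $[0,1]$ have the form

$$\sum_{j=0}^\nu\alpha_j\binom\nu j t^j(1-t)^{\nu-j},\qquad 0=\alpha_0\le\alpha_1\le\dots\le\alpha_\nu=1.$$

Let $\widehat L$ be the least $l$ such that $\min_{\Sigma_{l,\nu}}\widehat Q_N\le N^{-1/4}$ for some $\nu$. Take the least such $\nu$, and let $\widehat\theta_N$ minimize $\widehat Q_N$ over $\Sigma_{\widehat L,\nu}$. If no pair $(l,\nu)$ qualifies, define the estimator arbitrarily.

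**Theorem 3.2.** *Let $\theta^*\in\Theta_L$ be regular and supported in $[0,1]$, and assume one of (C1)–(C3). Then, almost surely, $\widehat L=L$ for all large $N$ and $d(\widehat\theta_N,\theta^*)\to0$.*

Hence the whole joint distribution of the lifetimes is estimated consistently, without prior knowledge of $L$.

## 4 Illustration

Table 1 evaluates Theorem 2.1 for several systems.

| $n$ | $k$ | $M$ | generically identified | generically not identified |
|---|---|---|---|---|
| 8 | 5 | 70 | $L\le2$ | $L\ge9$ |
| 10 | 6 | 252 | $L\le17$ | $L\ge26$ |
| 13 | 3 | 78 | $L\le2$ | $L\ge7$ |
| 16 | 9 | 12,870 | $L\le790$ | $L\ge805$ |
| 24 | 13 | 2,704,156 | $L\le112{,}673$ | $L\ge112{,}674$ |

Table 1. Ranges of $L$ covered by Theorem 2.1.

The size restriction in (C1) holds for $9\le k\le33$ when $n=40$, and for all $6\le k\le n-4$ when $n\ge1000$.

For the auction interpretation, let $n$ bidders with unit demands and private values compete for $k-1$ units, sold at the highest losing bid. Truthful bidding is weakly dominant. The price is then $Z$, and the losers form the diagnostic set. Under any of (C1)–(C3), prices and winners generically identify both the distribution of an unobserved auction type and each bidder's value distribution given that type.

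Some exceptional set is unavoidable. If the components are identically distributed within every class, the diagnostic set is uniform and independent of $Z$, and a single class reproduces the data.

Three limits of the results should be noted. The case $Ln=M$ is not decided. When $M<8n^4$, a gap remains between parts (a) and (b) of Theorem 2.1. Finally, $\Delta$ is shown to exist but is not computed, so regularity of a particular low-dimensional family, such as Weibull mixtures, is not asserted.

## 5 Appendix

Products and quotients of vectors are coordinatewise, $\mathbf 1$ is the vector of ones, and $e_i$ is a unit vector. Write $x^A=\prod_{i\in A}x_i$ and $u_A=\sum_{i\in A}u_i$. For $x$ with nonzero coordinates, define vectors indexed by $\mathcal A$:

$$\phi(x)=(x^A)_A,\qquad \tau_x(u)=(x^Au_A)_A,\qquad H_x(u,v)=(x^Au_Av_A)_A.$$

Since $1\le r\le n-1$, the linear map $\tau_x$ is injective. Its image $T(x)$ is the tangent space at $\phi(x)$ to the cone parametrized by $\phi$. For any derivation $\partial$,

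$$\partial\,\tau_x(v)=\tau_x(\partial v)+H_x(\partial x/x,\,v),\qquad H_x(\mathbf 1,v)=r\,\tau_x(v).\tag{5.1}$$

Given $x_1,\dots,x_l\in(\mathbb C\setminus\{0\})^n$, put

$$W_l=T(x_1)+\dots+T(x_l),\qquad E_l=\{u: H_{x_1}(u,v)\in W_l\text{ for all }v\}.$$

Always $\mathbf 1\in E_l$. The word "general" means "in a nonempty Zariski-open set".

**Condition (R).** *For general $x_1,\dots,x_L$, $\dim W_L=Ln$ and $E_L=\mathbb C\mathbf 1$.*

The two equalities together define a Zariski-open set over $\mathbb Q$. It is therefore enough to verify them at one configuration. They then hold, over any field of characteristic zero, at every configuration with algebraically independent coordinates. Condition (R) for $L$ implies (R) for smaller values.

The group of signed permutations of the coordinates of $x$ acts unitarily on $\mathbb C^M$ through $\gamma\phi(x)=\phi(\gamma x)$, and $\gamma T(x)=T(\gamma x)$. This action is irreducible, because sign changes act on the $M$ coordinates by distinct characters and permutations are transitive on them.

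**Lemma 5.1.** *If $(L+n-2)n<M$, then (R) holds. If $U\subset\mathbb C^M$ is a fixed subspace with $(L+\dim U)n<M$, then $U\cap W_L=0$ for general points.*

*Proof.* We have $E_l\subset E_{l+1}$. Suppose their general dimensions are equal and at least 2. Then $E_{l+1}$, as a rational map into a Grassmannian, does not depend on $x_{l+1}$. By symmetry it depends on none of $x_2,\dots,x_{l+1}$. It is also unchanged when all points are multiplied by the same vector, so it is constant. It is then invariant under permutations of coordinates and properly contains $\mathbb C\mathbf 1$, so it equals $\mathbb C^n$.

Thus $\dim E_L\ge2$ would give $E_l=\mathbb C^n$ for $l=L+n-2$. By (5.1) and symmetry, all derivatives of the vectors spanning $W_l$ would lie in $W_l$, so $W_l$ would be constant. It would contain $\phi(x)$ for general $x$, and hence equal $\mathbb C^M$. This contradicts $ln<M$, so $E_L=\mathbb C\mathbf 1$.

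At a general configuration, a relation $\sum_c\tau_{x_c}(u_c)=0$ extends analytically to nearby configurations. Differentiating it in $x_1$ and using (5.1) gives $u_1\in E_L$. By symmetry every $u_c$ is a multiple of $\mathbf 1$. The $L\le M$ general vectors $\phi(x_c)$ are linearly independent, so all $u_c$ vanish. This proves (R).

For the second claim, suppose $U\cap W_L\ne0$ in general. Then $U\cap W_l=U\cap W_{l+1}\neq0$ for some $l<L+\dim U$. As before, this intersection does not depend on the points. The vectors that lie in $W_l$ for general points therefore form a nonzero subspace, and it is invariant under signed permutations. By irreducibility $W_l=\mathbb C^M$, a contradiction. ∎

**Lemma 5.2.** *Condition (C1) implies (R).*

*Proof.* Replacing $A$ by its complement, $x$ by $1/x$, and $u$ by $(n-r)^{-1}(\sum_iu_i)\mathbf 1-u$ shows that (R) is unchanged when $r$ is replaced by $n-r$. Since $M\ge8n^4$, we may assume $n/2\le r\le n-5$.

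We may also take $L$ maximal with $Ln<M$. The integer $n/\gcd(n,r)\ge2$ divides $n$, and it divides $M$ because $rM=n\binom{n-1}{r-1}$. Hence

$$2\le M-Ln\le n.\tag{5.2}$$

Split $\mathbb C^M=V_0\oplus V_1$ according to whether $n\notin A$ or $n\in A$. The dimensions are $M_0=(n-r)M/n$ and $M_1=rM/n$, both at least $40n^3$. These are the spaces for $n-1$ variables in degrees $r$ and $r-1$. Mark the corresponding objects by superscripts 0 and 1. For $x$ with $n-1$ coordinates, $T(x,\varepsilon)$ is spanned by $(0,\phi^1(x))$ and the vectors $(\tau^0_x(u),\varepsilon\tau_x^1(u))$, and it contains $(\phi^0(x),0)$. So, as $\varepsilon\to0$,

$$T(x,\varepsilon)\to T^0(x)\oplus\mathbb C\phi^1(x),\qquad T(x,1/\varepsilon)\to\mathbb C\phi^0(x)\oplus T^1(x).\tag{5.3}$$

Call these limits type 0 and type 1. Changing the type of a point moves $n-2$ dimensions between $V_0$ and $V_1$. The first step provides a way to move exactly one.

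*Step 1: a triple of points.* We use the theorem of Catalisano, Geramita and Gimigliano (2011), in the form given by Terracini's lemma. Three general tangent spaces to the cone of rank-one tensors in $(\mathbb C^2)^{\otimes s}$ span a space of dimension 18 when $s=5$, and of dimension 14 when $s=4$.

Take three points that are general on $S=\{n-4,\dots,n\}$ and equal to 1 elsewhere. Let $W$ be the sum of their tangent spaces. Write $A'=A\cap S$ and $A''=A\setminus S$. Decompose $u=u'+u''$, where $u'$ is constant outside $S$, and $u''$ vanishes on $S$ and has sum zero.

The entries of $\tau_x(u')$ depend only on $A'$, and every subset of $S$ occurs as $A'$. These vectors form the tangent space at the rank-one tensor $\bigotimes_{i\in S}(1,x_i)$. Together they contribute 18 dimensions.

The entries $x^{A'}u''_{A''}$ of $\tau_x(u'')$ have mean zero over $A''$ for each $A'$. Their span therefore meets the previous one trivially. Suppose $\sum_c\tau_{x_c}(u_c'')=0$. The entries with $A'=\{i\}$ give $\sum_cx_{ci}u_c''=0$ for each $i\in S$, so all $u''_c$ vanish. Hence $\dim W=18+3(n-6)=3n$.

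The projection of $W$ on $V_0$ is the sum of the three spaces $T^0$. The same calculation with $S\setminus\{n\}$ gives its dimension as $14+3(n-6)=3n-4$. Multiplying the last coordinates of the points by $\varepsilon$ rescales $V_1$ by $\varepsilon$. Then $W$ tends to the direct sum of its projection on $V_0$ and its intersection with $V_1$. This limit is

$$\Lambda_0\oplus\Lambda_1,\qquad \dim\Lambda_0=3n-4,\quad\dim\Lambda_1=4.$$

Its image under a signed permutation $\gamma$ of the first $n-1$ coordinates is a limit of the same kind.

*Step 2: allocation.* Choose integers $L_0$ and $0\le\delta\le n-3$ with

$$(n-2)L_0-\delta=M_0-1-L.$$

We use one distinguished point $x_1$ of type 0, $\delta$ triples, $a=L_0-1-3\delta$ further points of type 0, and $b=L-L_0$ points of type 1. The dimensions assigned to $V_0$ add up to $M_0-1$. By (5.2), those assigned to $V_1$ add up to at most $M_1-1$. Moreover,

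$$(n-2)L_0\ge4M/n-1,\qquad (n-2)b\ge(r-1)M/n-2n+5.$$

Since $r-1\ge(n-2)/2$, it follows that

$$a\ge31n^2,\qquad b\ge4n^3-2.\tag{5.4}$$

*Step 3: the distinguished point.* Let $O\subset V_0$ be spanned by the vectors $H^0_{x_1}(e_i,e_j)$, $i<j\le n-1$. They are independent, since the incidence matrix of pairs against $r$-subsets of an $(n-1)$-set has rank $\binom{n-1}2$ when $2\le r\le n-3$ (Gottlieb (1966)). The space $O$ contains $T^0(x_1)$, because

$$\tau^0_{x_1}(e_i)=H^0_{x_1}(e_i,e_i)=\frac1{r-1}\sum_{j\ne i}H^0_{x_1}(e_i,e_j).$$

Take a symmetric circulant matrix $Q$ of order $n-1$ with $Q\mathbf 1=0$ whose other eigenvalues are nonzero and sum to zero. Its diagonal vanishes. The linear functional $y$ on $O$ defined by $y(H^0_{x_1}(e_i,e_j))=Q_{ij}$ thus vanishes on $T^0(x_1)$, and the bilinear form $y\circ H^0_{x_1}$ has kernel $\mathbb C\mathbf 1$.

*Step 4: independence.* We choose $\gamma_1,\dots,\gamma_\delta$ successively so that both sums

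$$U_0=O+\sum_j\gamma_j\Lambda_0,\qquad U_1=T^1(x_1)+\sum_j\gamma_j\Lambda_1$$

are direct. At each stage $\dim U_0<4n^2$ and $\dim U_1<5n$. Let $P_U$ denote orthogonal projection on $U$. By irreducibility, the average over $\gamma$ of $\sum_{i=0,1}\operatorname{tr}(P_{\gamma\Lambda_i}P_{U_i})$ equals

$$\sum_{i=0,1}\frac{\dim\Lambda_i\,\dim U_i}{M_i}\le\frac{12n^3+20n}{40n^3}<1.$$

Each trace is nonnegative, and is at least 1 if the two spaces meet nontrivially. So a suitable next $\gamma$ exists.

By Step 2, $M_0>a(n-1)+b$ and $M_1>b(n-1)+a$. In view of (5.4), Lemma 5.1 applies in $n-1$ variables. It shows that the sum of $U_0$ and $a$ general spaces $T^0$ is direct, and so is the sum of $U_1$ and $b$ general spaces $T^1$.

It remains to add the lines in (5.3). Let $Y$ be a space of linear functionals with $\dim Y\ge2$, and let $\mathcal O\subset Y$ be nonempty and Zariski-open. For general $x$, the equation $y(\phi(x))=0$ defines a hyperplane of $Y$ that meets $\mathcal O$. Indeed, $Y\setminus\mathcal O$ contains only finitely many hyperplanes, and a nonzero member of any one of them does not vanish at a general $\phi(x)$.

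In $V_0$, let $Y$ be the annihilator of $T^0(x_1)$, the spaces $\gamma_j\Lambda_0$, and the $a$ spaces $T^0$. Its dimension is $b+1$. Let $\mathcal O$ consist of those $y$ for which $y\circ H^0_{x_1}$ has kernel $\mathbb C\mathbf 1$. This set is nonempty by Step 3 and directness. Apply the preceding observation $b$ times.

In $V_1$, let $Y$ be the annihilator of $\phi^1(x_1)$, the spaces $\gamma_j\Lambda_1$, and the $b$ spaces $T^1$. Its dimension is at least $a+1$. Let $\mathcal O$ consist of the functionals that are nonzero on $T^1(x_1)$. This set is nonempty by directness. Apply the observation $a$ times.

Each of the two conclusions holds on a nonempty Zariski-open set of the $a+b$ points, so they hold together. All the limits therefore form a direct sum $\overline W_0\oplus\overline W_1$ of dimension $Ln$, and

$$H^0_{x_1}(u,v)\in\overline W_0\text{ for all }v\ \Longrightarrow\ u\in\mathbb C\mathbf 1,\qquad\quad T^1(x_1)\not\subset\overline W_1.\tag{5.5}$$

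*Step 5: passage to $\varepsilon\ne0$.* For small $\varepsilon$ the space $W_L$ has dimension $Ln$, and it tends to $\overline W_0\oplus\overline W_1$. Evaluate $H_{(x_1,\varepsilon)}$ at $(u,\alpha/\varepsilon)$ and $(v,\beta/\varepsilon)$. After a multiple of $(0,\phi^1(x_1))\in W_L$ is removed, the result tends to

$$\big(H^0_{x_1}(u,v),\ \tau^1_{x_1}(\alpha v+\beta u)\big).$$

If this lies in $\overline W_0\oplus\overline W_1$ for all $(v,\beta)$, then (5.5) gives $u\in\mathbb C\mathbf 1$ and $\alpha=0$. By semicontinuity, $\dim E_L\le1$ for small $\varepsilon\ne0$. This verifies (R) at one configuration. ∎

The next lemma is the algebraic form of Proposition 2.3.

**Lemma 5.3.** *Assume (R) or (C3). Let $K$ be a field of characteristic zero with a derivation $D$. Let $\pi,\tilde\pi\in K^L$ and $F,\tilde F\in K^{Ln}$ satisfy $D\pi=D\tilde\pi=0$, $\prod_c\pi_c\neq0$ and*

$$g:=J(\pi,F)\,DF=J(\tilde\pi,\tilde F)\,D\tilde F.$$

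*If the coordinates of $F,DF,\dots,D^mF$ are algebraically independent over $\mathbb Q(\pi)$, then $(\tilde\pi,\tilde F)$ is a relabeling of $(\pi,F)$.*

*Proof under (R).* Condition (R) forces $W_L\ne\mathbb C^M$, so $2\le r\le n-2$. Write $p=Ln$, so that $m=p+L+1$. Abbreviate the two matrices to $J$ and $\tilde J$. With $x_c=F_c/(1-F_c)$ and $\kappa_c=\pi_c\prod_i(1-F_{ci})$,

$$Jh=\sum_c\kappa_c\,\tau_{x_c}(h_c/F_c).\tag{5.6}$$

Thus $J$ has rank $p$ and image $W=\bigoplus_cT(x_c)$.

*Step 1: the competitor is also generic.* The vector $D^jg$ equals $JD^{j+1}F$ plus terms of lower order. Since $J$ is injective, adjoining $g,\dots,D^{m-1}g$ to $\mathbb Q(\pi,F)$ gives $\mathbb Q(\pi,F,\dots,D^mF)$. These derivatives of $g$ therefore have transcendence degree at least $mp$ over $\mathbb Q$.

Suppose that some $\tilde\pi_c=0$, or that the coordinates of $\tilde F$ are algebraically dependent over $\mathbb Q$. In either case $g,\dots,D^{m-1}g$ are algebraic over the field generated by $\tilde\pi$ and the derivatives of orders $0,\dots,m$ of only $p-1$ coordinates of $\tilde F$. That field has transcendence degree at most $L+(m+1)(p-1)<mp$, a contradiction. So (5.6) and (R) apply to the competitor too, and $\tilde J$ has rank $p$.

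*Step 2: the two images coincide.* Let $K_0=\mathbb Q(\pi,\tilde\pi,F,\tilde F)$. A left inverse of $\tilde J$ gives $D\tilde F=P\,DF$ for a matrix $P$ over $K_0$. Hence $Dz$ is a $K_0$-linear form in $DF$ for every $z\in K_0$.

The coordinates of $DF$ are algebraically independent over $K_0$. Otherwise one of them would be algebraic over $K_0$ and the others. By repeated differentiation, adjoining each of $DF,\dots,D^mF$ in turn would raise the transcendence degree by at most $p-1$. The total over $\mathbb Q(\pi)$ would be at most

$$L+2p+m(p-1)<(m+1)p,$$

contrary to the hypothesis.

It follows from $J\,DF=\tilde JP\,DF$ that $J=\tilde JP$. So $W=\bigoplus_cT(\tilde x_c)$ as well, all spaces now being taken over $K_0$. It also follows that the linear form representing $Dz$ is unique. Substituting any $h\in K_0^p$ for $DF$ in that form defines a derivation of $K_0$. It kills $\pi$ and $\tilde\pi$, sends $F$ to $h$, and sends $\tilde F$ to $Ph$.

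*Step 3: rescaling the odds in one class.* Let $\partial_b$ be the derivation for which $h_b=F_b(1-F_b)$ and $h_c=0$ for $c\neq b$. Then $\partial_bx_b=x_b$, and $\partial_bx_c=0$ for $c\ne b$. By (5.1), $\partial_bW\subset W$.

Applying (5.1) at $\tilde x_c$ gives $H_{\tilde x_c}(\partial_b\tilde x_c/\tilde x_c,v)\in W$ for all $v$. By (R),

$$\partial_b\tilde x_c=\mu_{cb}\,\tilde x_c\quad\text{for some }\mu_{cb}\in K_0.$$

Thus $\partial_b\tilde F_c=\mu_{cb}\tilde F_c(1-\tilde F_c)$, and $\partial_b$ preserves each $T(\tilde x_c)$. Put $z_c=\kappa_c\tau_{x_c}(1-F_c)$, and define $\tilde z_c$ likewise. The identity $Jh=\tilde JPh$ becomes

$$z_b=\sum_c\mu_{cb}\tilde z_c.\tag{5.7}$$

The $z_b$ are independent, so the matrix $\mu$ is invertible.

Apply $\partial_a$ to (5.7), with $a\ne b$. The left side becomes zero. Modulo the span of the $\tilde z_c$, the right side becomes

$$\sum_c\mu_{cb}\,\mu_{ca}\,\tilde\kappa_c\,\tau_{\tilde x_c}\big((1-\tilde F_c)^2\big).$$

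The vectors $1-\tilde F_c$ and $(1-\tilde F_c)^2$ are independent, and the sum of the $T(\tilde x_c)$ is direct. Hence $\mu_{cb}\mu_{ca}=0$. Each row of the invertible matrix $\mu$ therefore has exactly one nonzero entry. After relabeling, $\mu$ is diagonal.

*Step 4: recovery of each class.* Now $z_b\in T(\tilde x_b)$, so $\partial_b^jz_b\in T(\tilde x_b)$ for all $j$. With $u=1-F_b$ we have $\partial_bu=u^2-u$. By (5.1) and induction, these derivatives span the same space as the vectors $\tau_{x_b}(u^j)$, $j\ge1$. The coordinates of $u$ are distinct and nonzero, so this space is $T(x_b)$. Thus $T(x_b)=T(\tilde x_b)$.

Drop the index $b$ and write $\tau_{\tilde x}(e_i)=\tau_x(v)$. The entries with $i\notin A$ give $v_j=0$ for $j\ne i$, because $r\le n-2$. So $(\tilde x/x)^A$ takes the same value for all $A\ni i$. Since $r\ge2$ and $i$ is arbitrary, $\tilde x=\lambda x$ for a scalar $\lambda$.

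By (5.7), the vectors $1/(1+x)$ and $1/(1+\lambda x)$ are proportional, which forces $\lambda=1$. Hence $\tilde F=F$. Comparing the components of $g$ in the direct sum (5.6) gives $\tilde\pi=\pi$.

*Proof under (C3).* Index the entries of $g$ by pairs $\{i,j\}$, using $A$ if $r=2$ and its complement if $r=n-2$. For each class define the following quantities.

| | $x$ | $\psi(x)$ | $\kappa$ | $\lambda$ |
|---|---|---|---|---|
| $r=2$ | $F/(1-F)$ | $1/(1+x)$ | $\pi\prod_i(1-F_i)$ | $0$ |
| $r=n-2$ | $(1-F)/F$ | $x/(1+x)$ | $\pi\prod_iF_i$ | $\frac12\sum_iDF_i/F_i$ |

Put $w_c=\psi(x_c)Dx_c$ and $y_c=\kappa_c(w_c+\lambda_cx_c)$. Direct substitution shows that $g$ is the off-diagonal part of

$$S=\sum_c\big(x_cy_c^{tr}+y_cx_c^{tr}\big).$$

The coordinates of all $x_c,w_c,Dw_c$ are algebraically independent over $\mathbb Q$. So $S$ has rank $2L$, and all its minors of order $2L$ are nonzero. Its column space $\mathcal C$ is spanned by the $x_c$ and $w_c$, and contains no $e_i$.

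Form $\tilde S$ in the same way. If $\tilde x_c$ is undefined because the denominator of its $i$-th coordinate vanishes, that class contributes only to pairs containing $i$. Its contribution then has the required form with $\tilde x_c=e_i$ and a suitable $\tilde y_c$. In all cases $\tilde S$ has rank at most $2L$ and agrees with $S$ off the diagonal.

Since $n\ge4L+1$, each diagonal entry lies in a minor of order $2L+1$ that contains no other diagonal entry. This minor vanishes for both matrices, and the cofactor of that entry is nonzero. Hence $\tilde S=S$, and the $\tilde x_c,\tilde y_c$ form a basis of $\mathcal C$. In particular the exceptional case does not occur, $\tilde\kappa_c\neq0$, and $\tilde w_c\in\mathcal C$.

Fix a class of the competitor. Write $\tilde x=\sum_c(a_cx_c+b_cw_c)$ and $\tilde w=\sum_c(a'_cx_c+b'_cw_c)$. Let $\xi,\omega,\zeta\in K^L$ collect the $i$-th coordinates of the $x_c,w_c,Dw_c$. The equation $\psi(\tilde x)D\tilde x=\tilde w$ reads

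$$\psi(a\cdot\xi+b\cdot\omega)\Big(Da\cdot\xi+Db\cdot\omega+\sum_c\frac{a_c\omega_c}{\psi(\xi_c)}+b\cdot\zeta\Big)=a'\cdot\xi+b'\cdot\omega.\tag{5.8}$$

For some $i$, the $3L$ elements $\xi,\omega,\zeta$ are algebraically independent over $\mathbb Q(a,b,Da,Db,a',b')$. Otherwise the total transcendence degree would be at most $6L+n(3L-1)<3Ln$. So (5.8) is an identity of rational functions.

The coefficient of $\zeta$ gives $b=0$. The coefficient of $\omega_c$ then gives $a_c\psi(a\cdot\xi)=b_c'\psi(\xi_c)$. Choose $c$ with $a_c\neq0$. Comparing poles yields $a=e_c$, so $\tilde x=x_c$. The $\tilde x_c$ are independent, so after relabeling $\tilde F=F$. Finally $\tilde y_c=(\tilde\pi_c/\pi_c)y_c$, and $\tilde S=S$ gives $\tilde\pi=\pi$. ∎

**Proof of Proposition 2.3.** By Lemmas 5.1 and 5.2, Lemma 5.3 applies under each of (C1)–(C3). Put $\pi_L=1-\sum_{c<L}\pi_c$. The hypotheses of nonvanishing and independence in that lemma follow from the list of inequations

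$$R(\pi_1,\dots,\pi_{L-1},F,\dots,D^mF)\ne0,$$

where $R$ runs over all nonzero polynomials with rational coefficients. These inequations, the other hypotheses and the conclusion are first-order statements about a field with a derivation. By the compactness theorem of first-order logic, finitely many of the inequations suffice. Let $\Delta$ be the product of these polynomials and of $\prod_{b<c}(\pi_b-\pi_c)$.

Now assume (2.2), and put

$$z(t)=\big(\pi,\tilde\pi,F(t),\dots,F^{(m-1)}(t),\tilde F(t)\big).$$

Discard the null set of $t\in I$ at which $z$ is not differentiable or (2.2) fails. For each polynomial $R$ with rational coefficients, discard also the countably many isolated zeros of $t\mapsto R(z(t))$. At any remaining $t$, $R(z(t))=0$ implies $\frac d{dt}R(z(t))=0$. Therefore

$$R(z(t))\longmapsto\tfrac d{dt}R(z(t))$$

is a well-defined derivation from the subring $\mathbb Q[z(t)]$ of $\mathbb R$ into $\mathbb R$. In characteristic zero it extends to a derivation $D$ of the field $\mathbb R$. By construction $D\pi=D\tilde\pi=0$, $D^jF(t)=F^{(j)}(t)$ for $j\le m$, and $D\tilde F(t)=\tilde F'(t)$.

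Consequently $(\tilde\pi,\tilde F(t))$ is a relabeling of $(\pi,F(t))$ for almost every $t$ in the open dense set where $\Delta\ne0$. The weights are distinct, so the relabeling does not depend on $t$. After applying it, $\tilde F=F$ on a dense subset of $I$. The functions $\tilde F_{ci}$ are monotone with values in $[0,1]$, and the $F_{ci}$ are continuous and pass from 0 to 1 on $I$. Hence $\tilde F=F$ everywhere. ∎

**Proof of Proposition 2.4.** By Hermite interpolation, a polynomial of degree at most $\nu$, with $\nu\ge m+2$ and with values 0 and 1 at the endpoints, can have arbitrary derivatives of orders $0,\dots,m$ at $1/2$. So the value of $\Delta$ at $t=1/2$ is a nonzero polynomial in the weights and the coefficients. Outside its zero set, $t\mapsto\Delta(\pi,F(t),\dots,F^{(m)}(t))$ is a nonzero polynomial, and the model is regular. This proves the second claim.

Polynomial models are dense in $\mathcal S_L$. Hence so are the models for which this function of $t$ has no zero of infinite order on $[0,1]$. They form an open set, by compactness of $[0,1]$. They are regular, because zeros of finite order are isolated. ∎

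**Proof of Theorem 2.1(b).** Let $\mathcal F$ be the field of real rational functions of $\pi_1,\dots,\pi_{L-1}$ and of indeterminates $F_{ci}^{(j)}$, $j\ge0$. Equip it with the derivation $DF^{(j)}=F^{(j+1)}$, which is zero on $\mathbb R(\pi)$. Put $g=J(\pi,F)F^{(1)}$.

*Step 1: new coordinates.* Choose a maximal subfamily $h$ of $(g_A)$ that is differentially independent over $\mathbb R(\pi)$. Complete it to a differential transcendence basis of $\mathcal F$ by a subfamily $u$ of $(F_{ci})$. All such bases have $Ln$ elements (Kolchin (1973), Chapter II). Since $M<Ln$, the family $u$ is nonempty.

Each $F_{ci}$ is differentially algebraic over the field generated by $\pi,h,u$ and their derivatives. So $\mathcal F$ has finite transcendence degree $q$ over that field. Choose a transcendence basis $\xi=(\xi_1,\dots,\xi_q)$ among the indeterminates, and put

$$\chi_s=(\pi_1,\dots,\pi_{L-1},\ \xi,\ h,\dots,D^sh,\ u,\dots,D^su).$$

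The entries of $\chi_s$ are algebraically independent for every $s$. Take $s\ge1$, at least the order of $\xi$, so large that $F$ and $D\xi$ are algebraic over $\mathbb R(\chi_s)$.

Each $g_A$ outside $h$ satisfies a polynomial equation

$$R_A(\pi,h,Dh,\dots;\ g_A,\dots,D^{j_A}g_A)=0.\tag{5.9}$$

Choose it of minimal order, and then of minimal degree in the last argument. Its partial derivative in that argument is then a nonzero element of $\mathcal F$.

Only finitely many indeterminates occur in these relations and in $\chi_{2s}$. Near any real point outside a proper algebraic set, three things hold. The partial derivatives just mentioned do not vanish. The map $\chi_{2s}$ is a submersion. And, by the implicit function theorem,

$$F=\Phi(\chi_s),\qquad D\xi=\Xi(\chi_s)\tag{5.10}$$

with $\Phi$ and $\Xi$ analytic.

Differentiating (5.10) expresses $F,\dots,F^{(s)}$ through $\chi_{2s}$. Substituting these expressions into the definitions of $\xi,h,u$ gives identities in $\chi_{2s}$. They hold on an open set, because $\chi_{2s}$ is a submersion. So (5.10) can be used in reverse: if functions $\xi,h,u$ of time satisfy $\xi'=\Xi(\chi_s)$ and $\chi_{2s}$ stays in that open set, then the curve $F=\Phi(\chi_s)$ has these functions as its own $\xi,h,u$.

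*Step 2: a perturbation with compact support.* Let $\mathcal U\subset\mathcal S_L$ be nonempty and open. Choose a model in $\mathcal U$ whose weights and derivatives at $1/2$ avoid the algebraic set above, and a short interval $[a,b]\subset(0,1)$ around $1/2$. By Step 1, near this model the map

$$(\pi,F|_{[a,b]})\longmapsto(\pi,\xi(a),h,u)$$

is a homeomorphism onto an open set, for the $C^\infty$ topology. Its inverse is obtained by solving (5.10).

Regard $\xi(b)$ as a function of $(\pi,\xi(a),h,u)$. Consider its derivative with respect to $u$, in smooth directions $v$ with compact support in $(a,b)$. The rank of this derivative is lower semicontinuous and at most $q$. It is therefore constant on a nonempty open subset of any neighborhood. Restriction to $[a,b]$ is continuous and open, so this yields a nonempty open set $\mathcal U'\subset\mathcal U$ near each point of which the rank is constant.

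Fix $\theta\in\mathcal U'$. Choose a $(q+1)$-dimensional space of directions $v$ on which the rank is attained. On that space the map $v\mapsto\xi(b)$ has constant rank, at most $q$, near zero. By the constant rank theorem, there is a curve of small directions $v$ through zero along which $\xi(b)$ is unchanged.

For such $v$, the solution of (5.10) with $u+v$ in place of $u$ agrees with the original near both $a$ and $b$, by uniqueness for ordinary differential equations. Extend the new curve by $F$ outside $[a,b]$. For small $v$ its densities are positive, so we obtain a model $\theta_v\in\mathcal S_L$. Distinct $v$ give distinct models.

*Step 3: the data are unchanged.* The densities in $h$ are unchanged by construction. Differentiating (5.9) once gives an explicit ordinary differential equation for each remaining $g_A$, with coefficients determined by $\pi$ and $h$. The densities under $\theta$ and $\theta_v$ solve this equation and agree near $a$, so they agree on $[a,b]$. Hence $B(\theta_v)=B(\theta)$. The union of the sets $\mathcal U'$ is open and dense. ∎

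**Proof of Proposition 3.1.** By Helly's theorem, every subsequence has a further subsequence along which $\pi_q\to\tilde\pi$ and $F_q\to\tilde F$ pointwise, with $\tilde F$ nondecreasing. Apply (2.1) to $\theta_q$ and pass to the limit:

$$\big|B(\theta)(s)-B(\theta)(t)-J(\tilde\pi,\tilde F(t))(\tilde F(s)-\tilde F(t))\big|\le C\,|\tilde F(s)-\tilde F(t)|^2.$$

Divide by $s-t$ and let $s\downarrow t$. This gives (2.2) at every point of $I$ where $\tilde F$ is differentiable, hence almost everywhere. By Proposition 2.3, the limit is a relabeling of $\theta$. Pointwise convergence of distribution functions to a continuous distribution function is uniform. So $d(\theta_q,\theta)\to0$ along the subsequence, and therefore along the whole sequence. ∎

**Proof of Theorem 3.2.** By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, almost surely $\widehat Q_N(\theta^*)\le N^{-1/4}/2$ for all large $N$.

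Integration by parts in (IDE), as in Proposition 3.2 of Komarova (2017), shows that $B$ is Lipschitz for the uniform metric. The Bernstein approximants of $\theta^*$ belong to $\Sigma_{L,\nu}$ and converge uniformly to $\theta^*$. Hence, for all large $N$, some $\Sigma_{L,\nu}$ meets the tolerance, and $\widehat L\le L$.

Add classes of weight zero, if necessary, so that $\widehat\theta_N\in\Theta_L$. The uniform distance between $B(\widehat\theta_N)$ and $B(\theta^*)$ is eventually at most $2N^{-1/4}$. Proposition 3.1 gives $d(\widehat\theta_N,\theta^*)\to0$. All weights of $\theta^*$ are positive, so $\widehat L=L$ for all large $N$. ∎
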